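# Limits of Solodov's Merit Function: Exact Affine Kernels on Polyhedra and Proper Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's merit function for the nonlinear complementarity problem has the form $\Psi(x,F(x))$, with a continuously differentiable kernel $\Psi$ that is affine in its first argument. Call a kernel exact on a convex set if the constrained stationary points of this function solve the variational inequality whenever $F$ is affine with a symmetric positive definite matrix. We determine all polyhedra and all proper cones that carry an exact affine kernel. Up to affine isomorphism, the polyhedra are the products of a treeplex, an orthant, and a linear space. Here, a treeplex is a polytope built from points by products and joins. On any polytope that is not a treeplex, every affine kernel produces a spurious strict local minimizer for some such $F$. The cones are the simplicial ones, even if the kernel is only required to be convex and nondecreasing in its first argument.

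**Key Words.** Complementarity problems, variational inequalities, merit functions, stationary points, simplicial cones, treeplexes.

## 1. Introduction

Let $C\subset\Re^n$ be nonempty, closed, and convex, and let $F:\Re^n\to\Re^n$ be continuously differentiable. The variational inequality VI$(F,C)$ asks for an $x\in C$ with

$$F(x)\in N(x):=\{s\mid \langle s,x'-x\rangle\ge0\ \text{ for all }x'\in C\}. \tag{1}$$

For $C=\Re^n_+$, this is the nonlinear complementarity problem. Many methods replace (1) by

$$\min_{x\in C}\ f(x):=\Psi(x,F(x)), \tag{2}$$

where the kernel $\Psi$ is nonnegative, does not depend on $F$, and vanishes exactly when $y\in N(x)$. One then needs the stationary points of (2) to solve (1). For the regularized gap function, which on the orthant is the restricted implicit Lagrangian, they do so when $\nabla F$ is positive definite (Refs. 1–2).

Solodov (Ref. 3) obtained the same conclusion, among stronger ones, for the kernel

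$$\Psi(x,y)=\sum_{i=1}^n\big[x_i(y_i)_+^2+(-y_i)_+^2\big],\qquad C=\Re^n_+; \tag{3}$$

see also Ref. 4. The distinctive feature of (3) is that it is affine in $x$. For any kernel of this kind, $\nabla f(x)$ and $F(x)$ expose the same face of $C$ at a solution, so strict complementarity is preserved. Moreover, the search direction $-\Psi_y$ is affine in $x$ for fixed $y$.

A second affine kernel arose in traffic assignment. Smith's Lyapunov function (Ref. 5) comes from

$$\Psi(x,y)=\sum_{i,j}x_i(y_i-y_j)_+^2 \tag{4}$$

on the unit simplex. It and its variants on products of simplices are standard in population games (Refs. 6–7).

The regularized gap function works on every closed convex set, and several other merit functions extend to the semidefinite cone (Ref. 8). We ask how far (3) and (4) can be extended. We call a kernel *exact* if the stationary points of (2) solve (1) whenever $F$ is the gradient of a strongly convex quadratic function. The answers are as follows.

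- A polyhedron carries an exact affine kernel if and only if it is affinely isomorphic to the product of a treeplex, an orthant, and a linear space (Theorem 3.1). On a treeplex, we construct a kernel for which a positive semidefinite Jacobian suffices.
- Lifting an $n$-dimensional polytope with $2n$ facets to a polyhedron that carries an exact affine kernel can require $2^{n-1}$ variables (Corollary 3.1).
- A proper cone carries an exact kernel that is convex and nondecreasing in $x$ if and only if it is simplicial (Theorem 3.2). In particular, (3) has no exact affine analogue on second-order cones of dimension at least three or semidefinite cones of order at least two.

Up to affine isomorphism, treeplexes are the sequence-form strategy sets of games with perfect recall (Refs. 9–10). They include the unit flow polytopes of series-parallel networks. We know of no earlier exact affine kernel on general treeplexes, and of no earlier nonexistence result for affine kernels.

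Several of our tools have precedents. Sign conditions like those in Lemma 2.1 are the usual sufficient conditions (Refs. 3, 8, 11). The retraction property below is an affine counterpart of projectional exposedness of cones (Ref. 12). The proof of Lemma 2.3 uses analogues of the column vectors of Ref. 13 and the scaled extensions of Ref. 14. The link between simplicial cones and Riesz decomposition is classical (Ref. 15). The vertex count in Corollary 3.1 is the shadow argument of Ref. 16.

We write $\Psi_x,\Psi_y$ for the partial gradients of $\Psi$, and $a_+=\max\{a,0\}$. Note that $N(x)$ consists of the *inward* normals, so $x$ is stationary for (2) when $\nabla f(x)\in N(x)$. A cone $K$ is proper if it is closed, convex, and pointed, with nonempty interior. Its dual is $K^*$. It is simplicial if it is generated by a basis. Faces are always nonempty.

**Definition 1.1.** A *kernel* on $C$ is a function $\Psi$, continuously differentiable near $C\times\Re^n$, such that for $x\in C$ we have $\Psi(x,y)\ge0$, with equality if and only if $y\in N(x)$. The kernel is:

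(i) *affine* if $\Psi(x,y)=\langle x,G(y)\rangle+h(y)$, with $G$ and $h$ continuously differentiable;

(ii) *exact* if every stationary point of (2) solves (1) whenever $F(x)=Mx+q$ with $M$ symmetric positive definite.

**Definition 1.2.**

(i) A polytope is the *join* $P_1*P_2$ if it equals $\operatorname{conv}(P_1\cup P_2)$ and has dimension $\dim P_1+\dim P_2+1$.

(ii) A *treeplex* is a polytope obtained from points by products, joins, and affine isomorphisms.

(iii) A face of $C$ is a *retract* if some affine map of $C$ into that face fixes the face pointwise.

## 2. Preliminary Results

Exactness can be expressed without reference to $F$.

**Lemma 2.1.** A kernel is exact if and only if the following hold on $C\times\Re^n$:

(S1) $\langle s,\Psi_y\rangle\le0$ for all $s\in N(x)$;

(S2) $\langle\Psi_x,\Psi_y\rangle\ge0$;

(S3) if $\Psi_y=0$ and $\Psi_x\in N(x)$, then $\Psi=0$.

In that case, for any $F$, a stationary point of (2) with positive definite Jacobian solves (1). If also (S2) is strict wherever $\Psi>0$, a positive semidefinite Jacobian suffices.

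**Proof.** Put $z=\Psi_y(x,y)$. If $\Psi(x,y)=0$, then $y$ minimizes $\Psi(x,\cdot)$, so $z=0$.

Suppose that (S1) or (S2) fails at $(x,y)$. Then $z\ne0$, so $\Psi(x,y)>0$. Since $N(x)$ is a cone, there is an $s\in N(x)$ such that $w:=s-\Psi_x$ satisfies $\langle w,z\rangle>0$. The matrix

$$M=I-zz^{\mathrm T}/\|z\|^2+ww^{\mathrm T}/\langle w,z\rangle \tag{5}$$

is symmetric positive definite, and $Mz=w$. With $q=y-Mx$, we get $\nabla f(x)=s$. Thus $x$ is stationary but is not a solution. If (S3) fails, take $M=I$ and $q=y-x$.

Conversely, at a stationary point, (S1) gives

$$0\ge\langle\nabla f(x),z\rangle=\langle\Psi_x,z\rangle+\langle z,\nabla F(x)z\rangle .$$

If $\nabla F(x)$ is positive definite, then $z=0$ by (S2), and (S3) applies. The same inequality proves the last assertion. □

**Remark 2.1.** The sum of exact kernels on two sets satisfies (S1)–(S3) on their product. The kernel (3) satisfies these conditions on $\Re^n_+$, and $\|y\|^2$ satisfies them on $\Re^n$.

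The conditions are also affinely invariant. Let $T:C\to C'$ be an affine isomorphism, and let $B,B'$ be the linear parts of affine extensions of $T,T^{-1}$. A kernel $\Psi'$ on $C'$ gives the kernel $\Psi'(Tx,B'^{\mathrm T}y)$ on $C$. Condition (S1) makes $\Psi'_y$ parallel to $\operatorname{aff}C'$, so $BB'\Psi'_y=\Psi'_y$. The chain rule then transfers all three conditions.

The next three lemmas restrict the shape of a polyhedron with an exact affine kernel.

**Lemma 2.2.** If a polyhedron $C$ carries an affine kernel satisfying (S1), then every face of $C$ is a retract.

**Proof.** Let $\Phi$ be a face, and choose $y$ so that $\Phi$ is the set of minimizers of $\langle\cdot,y\rangle$ on $C$. Define the affine vector field

$$D(x):=\int_0^1\Psi_y(x,ty)\,dt .$$

It vanishes on $\Phi$. For $x\in C$, we have $\Psi(x,0)=0$, and hence $\langle D(x),y\rangle=\Psi(x,y)$.

The flow of $\dot x=-D(x)$ leaves $C$ invariant. Indeed, let $\bar x$ be the projection of $x$ onto $C$. Then $\bar x-x\in N(\bar x)$, so (S1) gives

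$$\tfrac{d}{dt}\tfrac12\|x-\bar x\|^2\le\langle x-\bar x,\,D(\bar x)-D(x)\rangle\le \text{const}\cdot\|x-\bar x\|^2,$$

and Gronwall's inequality applies.

We have $\Phi=\{x\in C\mid\Psi(x,y)\le0\}$. By Hoffman's bound for linear inequalities (Ref. 17), $\operatorname{dist}(x,\Phi)$ is at most a constant times $\Psi(x,y)$ on $C$. The same is therefore true of $\|D(x)\|$.

Along a trajectory in $C$, the function $\langle x,y\rangle$ is bounded below and has derivative $-\Psi(x,y)$. Thus $\int_0^\infty\Psi(x(t),y)\,dt<\infty$. The trajectory has finite length and converges to a point of $\Phi$. The flow maps are affine and fix $\Phi$, so their limit is a retraction. □

**Lemma 2.3.** A polytope $P$ whose faces are all retracts is a treeplex.

**Proof.** We use induction on the dimension, and assume that $\dim P\ge1$. The hypothesis passes to faces by restriction, so all proper faces are treeplexes.

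*Step 1: A direction parallel to all facets but two.* Work in $\operatorname{aff}P$. Let $\ell_1,\dots,\ell_m\ge0$ be the facet inequalities, with linear parts $\ell_i'$. Since $P$ is bounded, we can scale them so that $\sum_i\ell_i'=0$.

A retraction onto facet $i$ has the form $x\mapsto x+\ell_i(x)d_i$, with $\ell_i'(d_i)=-1$. Applying it to a relative interior point of facet $j\ne i$ shows that $T_{ij}:=\ell_j'(d_i)\ge0$. With $T_{ii}:=0$, the matrix $T$ is stochastic.

Let $W$ be the range of $d\mapsto(\ell'_1(d),\dots,\ell'_m(d))$. Every $u\in W^\perp$ satisfies $Tu=u$. Choose a closed communicating class of $T$. It contains two indices $i\ne j$, because the diagonal of $T$ is zero. By the maximum principle, $u_i=u_j$ for all $u\in W^\perp$. Hence there is a direction $d$ with $\ell_i'(d)=-1$ and $\ell_j'(d)=1$, along which all other facet functions are constant.

Let $P'$ be facet $j$, and let $k$ be the restriction of $\ell_i$ to $P'$. For a face $B$ of $P'$, put

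$$B[k]:=\{(x,r)\mid x\in B,\ 0\le r\le k(x)\}.$$

The map $(x,r)\mapsto x+rd$ identifies $P'[k]$ with $P$, and each $B[k]$ with a face of $P$.

*Step 2: The values of $k$.* Scale $r$ so that $\max_{P'}k=1$. A vertex with $0<k<1$ would have a neighbor with a larger value of $k$. For the edge $B$ between them, $B[k]$ would be a trapezoid with unequal parallel sides. An affine map fixing the shorter side preserves the length of the longer one, so the shorter side is not a retract. Therefore $k\in\{0,1\}$ at all vertices of $P'$.

*Step 3: Decomposition.* Write $P'=J_1*\dots*J_p$, where each $J_i$ is a point or a product of two polytopes of positive dimension.

If $k\equiv1$, then $P=P'\times[0,1]$. If $k$ vanishes on some $J_i$, then $P=J_i*B[k]$, where $B$ is the join of the other factors. In both cases, $P$ is a treeplex.

Otherwise, each $J_i$ has a vertex with $k=1$, and $k$ is nonconstant on some factor, say $J_1=B_1\times B_2$. Since $k$ is affine and takes only two values at vertices, on $J_1$ it depends on only one component, say that in $B_1$. If $p=1$, then $P=B_1[k]\times B_2$. Both factors are isomorphic to proper faces, and we are done.

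Suppose that $p\ge2$. Choose an edge of $B_1$ on which $k$ is nonconstant, an edge of $B_2$, and a vertex of $J_2$ with $k=1$. Let $B$ be the join of that vertex with the product of the two edges. The face $B[k]$ is isomorphic to

$$\Omega:=\{(x_1,x_2,x_3,r,r')\ge0\mid x_1+x_2+x_3=1,\ r\le x_1+x_2,\ r'\le x_2+x_3\}. \tag{6}$$

A retraction of $\Omega$ onto its facet $x_2=0$ adds to each point $x_2$ times a fixed vector $(b_1,-1,b_3,\rho,\rho')$, with $b_1+b_3=1$. The image of $(0,1,0,0,0)$ gives $\rho,\rho'\ge0$. The image of $(0,1,0,1,1)$ gives $1+\rho\le b_1$ and $1+\rho'\le b_3$. This is a contradiction. □

**Lemma 2.4.** Let $C$ be a polyhedron without lines whose faces are all retracts. Then $C$ is affinely isomorphic to $Q\times K$, where $Q$ is a bounded face and $K$ is the recession cone.

**Proof.** Let $R=\operatorname{span}K$. Every retraction onto a bounded face is constant along $K$, and hence along $R$.

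A point of an unbounded face can be moved backward along a recession direction until it reaches a smaller face. Thus $C$ is the union of the sets $Q+K$ over its bounded faces $Q$. For one of these, $\operatorname{aff}C=\operatorname{aff}Q+R$. Let $\pi$ be a retraction onto this $Q$. Then $\pi(p+r)=p$ for $p\in\operatorname{aff}Q$ and $r\in R$, so the sum is direct. It remains to show that every vertex $v$ of $C$ lies in $Q$.

Let $Q'$ be the smallest face of $Q$ containing $\pi(v)$. The set $C'=\{x\in C\mid\pi(x)\in Q'\}$ is a face containing both $v$ and $Q'$. If $C'$ had another vertex, it would have a bounded edge $[v,v']$. A retraction onto this edge is constant along $R$, so it sends $\pi(v)$ to $v$ and $\pi(v')$ to $v'$. It is then a nonconstant affine map of $Q'$ into a segment that sends a relative interior point to an endpoint. This is impossible. Hence $v$ is the only vertex of $C'$, and so $v\in Q'$. □

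The last two lemmas concern cones.

**Lemma 2.5.** Let $K\subset\Re^n$ be a proper cone. Suppose that sets $Z_x\subset\Re^n$, $x\in K$, and their intersection $Z$ satisfy:

(i) $Z_x+s\subset Z_x$ if $s\in K^*$ and $\langle x,s\rangle=0$;

(ii) $Z_x\cap Z_{x'}\subset Z$ if $x+x'\in\operatorname{int}K$;

(iii) $Z_x\cap\operatorname{int}K^*=\varnothing$ if $x\ne0$;

(iv) $Z$ has nonempty interior.

Then $K$ is simplicial.

**Proof.** We first show that $Z\subset-K^*$. Let $y\in Z$, and let $x$ generate a ray of $K$ exposed by $s\in K^*$. By (i) and (iii), the ray $y+\Re_+s$ misses $\operatorname{int}K^*$. Separation gives a nonzero $x'\in K$ with $\langle x',y+ts\rangle\le0$ for all $t\ge0$. Then $\langle x',s\rangle=0$, so $x'$ is a positive multiple of $x$, and $\langle x,y\rangle\le0$. A proper cone is the closed convex hull of its exposed rays, by Straszewicz's theorem (Ref. 18, Section 18). Hence $y\in-K^*$.

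Suppose that $K$ is not simplicial. Then neither is $K^*$. A *refinement* of an identity $\sum_i a_i=\sum_j b_j$ in $K^*$ is a family $w_{ij}\in K^*$ with row sums $a_i$ and column sums $b_j$. A linear dependence among generators of distinct extreme rays gives an identity with no refinement, since each $w_{ij}$ would lie on two distinct rays. By induction on the number of terms, some identity $a_1+a_2=b_1+b_2$ has no refinement. By compactness, it still has none after a sufficiently small interior vector is added to all four terms. So we may assume that $a_i,b_j\in\operatorname{int}K^*$.

Fix $c\in\operatorname{int}K$, and maximize $\sum_{i,j}\langle c,w_{ij}\rangle$ subject to

$$w_{ij}\in K^*,\qquad a_i-\sum_jw_{ij}\in K^*,\qquad b_j-\sum_iw_{ij}\in K^* .$$

The feasible set is compact, and Slater's condition holds. Replace $a_i,b_j$ by the remainders at an optimum. Since there was no refinement,

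$$d:=a_1+a_2=b_1+b_2\ne0 .$$

The Lagrange multipliers $x_i,x_j'\in K$ satisfy

$$\langle x_i,a_i\rangle=0,\qquad\langle x_j',b_j\rangle=0,\qquad x_i+x_j'-c\in K .$$

By (i) and (ii), for every $w$ and all $i,j$,

$$w-a_i\in Z\ \text{ and }\ w-b_j\in Z\quad\Longrightarrow\quad w\in Z. \tag{7}$$

This remains true if all $a_i,b_j$ are scaled by a common positive factor.

Put $u=a_1-b_1=b_2-a_2$. By (iv), after scaling, there is a $z$ with $z,z+u\in Z$. Apply (7) with $(i,j)=(1,1),(2,2),(2,1),(1,2)$, in this order. We find that $Z$ contains

$$z+a_1,\qquad z+b_2,\qquad z+d,\qquad z+a_1+b_2=z+d+u .$$

We can therefore repeat the argument with $z+d$ in place of $z$. So $z+md\in Z$ for all positive integers $m$. Since $\langle c,d\rangle>0$, this contradicts $Z\subset-K^*$. □

**Lemma 2.6.** Let $K\subset\Re^n$ be a proper cone, and let $Q$ be a nonempty compact set. Suppose that $h:Q\times\Re^n\to\Re_+$ and its gradient $h_y$ are continuous, and that $h(p,y)=0$ if and only if $y\in K^*$. Then there is a closed ball $B$ of positive radius such that $-h_y(p,y)\in\operatorname{int}K$ whenever $y\in B$ and $p$ minimizes $h(\cdot,y)$.

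**Proof.** Fix $c\in\operatorname{int}K$, and minimize $h(p,y)+\eta\langle c,y\rangle$ over $p\in Q$ and $\|y\|\le1$. Unit vectors with $\langle c,y\rangle\le0$ lie outside $K^*$. Thus, for small $\eta>0$, the objective is positive whenever $\|y\|=1$. It is zero at $y=0$, so the minimum is attained at some $y_0$ with $\|y_0\|<1$.

Every minimizer $p$ of $h(\cdot,y_0)$ then satisfies $h_y(p,y_0)=-\eta c$. By compactness of $Q$, a small ball about $y_0$ has the required property. □

## 3. Existence Conditions

We first construct a kernel on an arbitrary treeplex, using its sequence form (Ref. 9).

Let $E$ be a set of $n$ *moves*, partitioned into pairs $\{e,\bar e\}$. The two moves of a pair have a common parent $e^-\in E\cup\{o\}$, and the parent relation defines a tree with root $o$. Write $|e|$ for the depth of $e$. With $x_o:=1$, put

$$P=\{x\in\Re^E_+\mid x_e+x_{\bar e}=x_{e^-}\ \text{ for all pairs}\}. \tag{8}$$

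Every treeplex is isomorphic to such a set. A product identifies the roots of two trees. A join turns the two roots into a new pair of moves below a new root.

A *plan at* $e\in E\cup\{o\}$ is formed by starting with $e$ and repeatedly selecting one move from each pair whose parent has been selected. We delete $o$ from plans at $o$, and identify plans with their incidence vectors in $\Re^E$. By induction over products and joins, the plans at $o$ are the vertices of $P$.

Let $V_e(y)$ be the least value of $\langle u,y\rangle$ over plans $u$ at $e$, and put $a_e:=V_e-V_{\bar e}$. Induction from the leaves gives, for every plan $u$ at $e$,

$$\langle u,y\rangle-V_e(y)=\sum_{g\in u,\ g\ne e}(a_g(y))_+ . \tag{9}$$

Thus $\sum_ex_e(a_e)_+$ has the correct zero set, but it is not differentiable. Smoothing it creates errors of the wrong sign in (S1) and (S2). We choose the scales so that errors in (S1) are absorbed by deeper moves, and errors in (S2) by shallower ones.

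**Lemma 3.1.** Every treeplex carries an affine kernel that satisfies (S1) and has $\langle\Psi_x,\Psi_y\rangle>0$ wherever $\Psi>0$.

**Proof.** For a point, take $\Psi=0$. Otherwise, use (8). Let $\theta>0$ be sufficiently small in terms of $n$, and set

$$\varepsilon=\theta^4,\qquad\lambda=\theta^{-5},\qquad\mu=\varepsilon^n,\qquad\kappa=\varepsilon^{n+1}\mu .$$

Then

$$\lambda\varepsilon=\theta^{-1},\qquad\lambda\varepsilon^2=\theta^3,\qquad\lambda^2\varepsilon^3=\theta^2,\qquad\lambda^n\mu^2\le\theta. \tag{10}$$

The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide positive constants that may depend on $n$, but not on $\theta$ or $y$.

*Step 1: Two smoothing functions.* For $\rho\ge0$, let $V_e(y,\rho)$ be the unique $\tau\ge V_e(y)$ such that

$$\sum_{u\text{ a plan at }e}(\tau-\langle u,y\rangle)_+^2=\rho^2 .$$

There are at most $2^n$ plans, so $2^{-n}\rho\le\tau-V_e(y)\le\rho$. The function is continuous, and is continuously differentiable for $\rho>0$. There, $0<\partial\tau/\partial\rho\le1$ and $\nabla_y\tau=\sum_u\omega_uu$, with probability weights $\omega_u$ proportional to $(\tau-\langle u,y\rangle)_+$. Consequently,

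$$\begin{aligned}\omega_u>0&\ \Longrightarrow\ \langle u,y\rangle-V_e(y)\le\rho,\\ \langle u,y\rangle-V_e(y)\le2^{-n-1}\rho&\ \Longrightarrow\ \omega_u\gtrsim1.\end{aligned} \tag{11}$$

Put

$$A_e(y,t):=V_e(y,\kappa t)-V_{\bar e}(y,\mu t).$$

This function is $\mu$-Lipschitz in $t\ge0$, and $A_e(y,0)=a_e(y)$.

Next, fix a smooth nondecreasing function $\zeta$ with $\zeta=1$ on $(-\infty,-2]$, $\zeta=2$ on $[2,\infty)$, and $\zeta'>0$ on $[-1,1]$. Define

$$U(a,\sigma):=a_+^2+\sigma\,\zeta(a/\sqrt\sigma)\quad(\sigma>0),\qquad U(a,0):=a_+^2 .$$

With $\delta=\sqrt\sigma$, we have

$$\max\{a_+,\delta\}\le\sqrt U\le a_++2\delta. \tag{12}$$

The function $U$ is continuously differentiable where it is positive; near $(a,0)$ with $a>0$, it equals $a^2+2\sigma$. Where $U>0$, direct differentiation gives $|U_\sigma|\lesssim1$ and

$$0\le U_a\lesssim\sqrt U,\qquad U_a=0\ \text{ if }a\le-2\delta,\qquad U_a\gtrsim\sqrt U\ \text{ if }a\ge-\delta. \tag{13}$$

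In particular, $\sqrt U$ is Lipschitz in $a$, uniformly in $\sigma$.

*Step 2: The kernel.* Put $t_o=0$. Proceeding down the tree, put $\delta_e=\varepsilon t_{e^-}$ and define $t_e=t_e(y)\ge0$ by

$$t_e=\sqrt{U\big(A_e(y,t_e),\delta_e^2\big)}. \tag{14}$$

For small $\theta$, the right side is a uniform contraction in $t_e$. So $t_e$ is well defined and continuous in $y$. From now on, $A_e$ and its partial gradient $\nabla_yA_e$ are evaluated at $(y,t_e)$. By (12),

$$|A_e-a_e|\le\mu t_e,\qquad\delta_e\le t_e\le2(a_e)_++4\delta_e. \tag{15}$$

Also, $t_e=0$ if and only if $\delta_e=0$ and $a_e\le0$. Define

$$G_e(y):=\lambda^{|e|}t_e(y)^2,\qquad\Psi(x,y):=\langle x,G(y)\rangle .$$

At a vertex $v$, we have $\Psi(v,y)=0$ if and only if $a_e\le0$ for all $e\in v$. By (9), this means that $y\in N(v)$. Taking convex combinations shows that $\Psi$ has the required zero set.

*Step 3: Differentiability.* We show by induction on depth that $t_e^2$ is continuously differentiable, with $\|\nabla t_e^2\|\lesssim t_e$.

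Where $t_e>0$, apply the implicit function theorem to the square of (14). By (13), we have $2t_e-U_a\,\partial_tA_e\in[t_e,3t_e]$. Hence

$$\nabla t_e^2=\beta_e\big(U_a\nabla_yA_e+\varepsilon^2U_\sigma\nabla t_{e^-}^2\big),\qquad 2/3\le\beta_e\le2, \tag{16}$$

which gives the bound.

If $t_e(y)=0$, then $a_g(y)\le0$ for $g=e$ and for all its ancestors in $E$. By (15), $t_e(y')=O(\|y'-y\|)$. Thus $\nabla t_e^2(y)=0$, and the bound shows that the gradient is continuous at $y$. So $\Psi$ is a kernel.

Let $v$ be a vertex. Repeated substitution of (16) gives

$$\Psi_y(v,y)=\sum_{e\in v,\ t_e>0}c_e\nabla_yA_e,\qquad c_e=\beta_eU_a\lambda^{|e|}\big(1+O(\lambda\varepsilon^2)\big). \tag{17}$$

By (10) and (13),

$$0\le c_e\lesssim\lambda^{|e|}t_e,\qquad c_e=0\ \text{ if }A_e\le-2\delta_e,\qquad c_e\gtrsim\lambda^{|e|}t_e\ \text{ if }A_e\ge-\delta_e. \tag{18}$$

It suffices to verify the two remaining assertions at vertices. Indeed, $\Psi_y$ is affine in $x$, and $\Psi_x$ is independent of $x$. Also, $N(x)\subset N(v)$ whenever $v$ has positive weight in a convex combination representing $x$.

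*Step 4: Condition (S1).* The cone $N(v)$ is generated by the normals to the equations in (8), with both signs, and by the coordinate vectors of the moves $k\notin v$.

Adding the normal to the equation for $\{e,\bar e\}$ to $y$ shifts the costs of all plans at $e$ and at $\bar e$ equally. It leaves the costs of plans at other moves unchanged. Hence it leaves $\Psi$ unchanged. It remains to show that $\partial\Psi(v,y)/\partial y_k\le0$ for $k\notin v$.

Let $\bar e$ be the first move outside $v$ on the path from $o$ to $k$, so that $e\in v$. Among the terms of (17), $\partial A_e/\partial y_k$ is nonpositive, and $\partial A_g/\partial y_k\in[0,1]$ for proper ancestors $g$ of $e$. All other terms vanish. We may therefore assume that some proper ancestor $g$ has $t_g>0$ and $\partial A_g/\partial y_k>0$.

By (11), some plan $u$ at $g$ contains $k$ and satisfies $\langle u,y\rangle-V_g(y)\le\kappa t_g$. Let $w$ be the plan at $\bar e$ contained in $u$. By (15), $t_g\le\varepsilon^{-n}\delta_e$. Hence $\delta_e>0$, and (9) gives

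$$(a_{\bar e})_++\langle w,y\rangle-V_{\bar e}(y)\le\kappa t_g\le\varepsilon\mu\delta_e. \tag{19}$$

If $A_e\le0$, then $t_e\le2\delta_e$ by (12), and so $A_e\ge-\varepsilon\mu\delta_e-2\mu\delta_e$. Thus $A_e\ge-\delta_e$ in every case, and $c_e\gtrsim\lambda^{|e|}t_e$.

By (19) and (11), the weight of $w$ in $\nabla_yV_{\bar e}(y,\mu t_e)$ is $\gtrsim1$. Since $k\in w$,

$$-c_e\,\partial A_e/\partial y_k\gtrsim\lambda^{|e|}t_e .$$

On the other hand, each proper ancestor $g$ contributes at most

$$c_g\lesssim\lambda^{|g|}t_g\le(\lambda\varepsilon)^{|g|-|e|}\lambda^{|e|}t_e\le\theta\lambda^{|e|}t_e .$$

The sum is negative for small $\theta$. This proves (S1).

*Step 5: The strict form of (S2).* Consider a term of (17) with $c_e>0$. Then $A_e>-2\delta_e$, so $(a_{\bar e})_+\le2\delta_e+\mu t_e$.

Let $w$ be a plan with positive weight in $\nabla_yV_{\bar e}(y,\mu t_e)$. By (9) and (11), $(a_g)_+\le\mu t_e$ for all $g\in w\setminus\{\bar e\}$. Since $\delta_{\bar e}=\delta_e$, repeated use of (15) yields

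$$t_g\lesssim\varepsilon^{|g|-|e|}\delta_e+\mu t_e,\qquad g\in w .$$

By (10), it follows that $\langle w,G\rangle\lesssim\lambda^{|e|}(\delta_e^2+\theta t_e^2)$. Every plan $u$ at $e$ has $\langle u,G\rangle\ge\lambda^{|e|}t_e^2$. Therefore, for a constant $\Gamma\ge1$,

$$\langle G,\nabla_yA_e\rangle\ge\lambda^{|e|}\big(t_e^2/2-\Gamma\delta_e^2\big). \tag{20}$$

Now take any term of (17). If $t_e^2>4\Gamma\delta_e^2$, then $A_e>0$ by (12). In that case, (18) and (20) give $c_e\langle G,\nabla_yA_e\rangle\gtrsim\lambda^{2|e|}t_e^3$. Otherwise, $t_e\lesssim\delta_e$, and this product is at least $-O(\lambda^{2|e|}\delta_e^3)$. So there are constants $\gamma,\Gamma'>0$ such that, in both cases,

$$c_e\langle G,\nabla_yA_e\rangle\ge\gamma\lambda^{2|e|}t_e^3-\Gamma'\lambda^{2|e|}\delta_e^3 .$$

By (10), $\lambda^{2|e|}\delta_e^3=\theta^2\lambda^{2|e^-|}t_{e^-}^3$. Summing over $e\in v$, we obtain

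$$\langle G(y),\Psi_y(v,y)\rangle\ge(\gamma-n\Gamma'\theta^2)\sum_{e\in v}\lambda^{2|e|}t_e^3 .$$

For small $\theta$, the right side is nonnegative, and it is positive when $\Psi(v,y)>0$. □

We can now classify polyhedra.

**Theorem 3.1.** Let $C$ be a nonempty polyhedron.

(i) $C$ carries an exact affine kernel if and only if it is affinely isomorphic to $Q\times\Re^k_+\times\Re^l$, where $Q$ is a treeplex and $k,l\ge0$.

(ii) If $C$ is a treeplex, the kernel can be chosen so that, for every $F$, each stationary point of (2) with positive semidefinite Jacobian solves VI$(F,C)$.

(iii) If $C$ is a polytope but not a treeplex, then for every affine kernel there is an $F(x)=Mx+q$, with $M$ symmetric positive definite, such that some vertex is a strict local minimizer of (2) and does not solve VI$(F,C)$.

**Proof.** Lemmas 2.1 and 3.1 give (ii). Together with Remark 2.1, they give the sufficiency in (i).

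For the necessity, we use only (S1) and (S2). Write $C=C_0\times\Re^l$, where $C_0$ contains no line. Nonnegativity of $\Psi$ forces the last $l$ components of $G$ to vanish. Setting the last $l$ components of $x$ and $y$ to zero therefore gives an affine kernel on $C_0$ that satisfies (S1) and (S2).

By Lemmas 2.2–2.4, we may take $C_0=Q\times K$, with $Q$ a treeplex and $K$ a proper cone in $\Re^k$. There is nothing to prove if $k=0$. Otherwise, write

$$\Psi\big((p,x),(0,y)\big)=h(p,y)+\langle x,g(y)\rangle,\qquad p\in Q,\ x\in K .$$

Then $g(y)\in K^*$, and $h$ satisfies the assumptions of Lemma 2.6. Put

$$Z_x=\{y\mid\langle x,g(y)\rangle=0\},$$

so that $Z=\{y\mid g(y)=0\}$. We check the conditions of Lemma 2.5.

If $s\in K^*$ and $\langle x,s\rangle=0$, then $(0,s)\in N(p,tx)$ for all $t\ge0$. By (S1),

$$h(p,y+s)+t\langle x,g(y+s)\rangle\le h(p,y)+t\langle x,g(y)\rangle .$$

Letting $t\to\infty$ gives condition (i). Condition (ii) follows from $g(y)\in K^*$. For $y\in\operatorname{int}K^*$ and $x\ne0$, we have $h(p,y)=0<\Psi((p,x),(0,y))$. This gives condition (iii).

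Finally, let $y$ lie in the ball of Lemma 2.6, and let $p$ minimize $h(\cdot,y)$. At $((p,0),(0,y))$, we have

$$\Psi_x=(h_p,0)+(0,g(y)),\qquad(h_p,0)\in N(p,0).$$

Thus (S1) and (S2) imply $\langle g(y),h_y\rangle\ge0$. Since $-h_y\in\operatorname{int}K$ and $g(y)\in K^*$, we get $g(y)=0$. This is condition (iv). Hence $K$ is simplicial, which proves (i).

Under the assumptions of (iii), Lemmas 2.2 and 2.3 show that (S1) fails. Since $\Psi_y$ is affine in $x$, it fails at a vertex $v$, say for $y$ and $s\in N(v)$. Perturb $s$ so that $v$ is the unique minimizer of $\langle s,\cdot\rangle$ on $C$, keeping $\langle s,\Psi_y\rangle>0$. Then scale $s$ so that $\langle s-\Psi_x,\Psi_y\rangle>0$. The construction (5) gives $f(v)>0$ and $\nabla f(v)=s$. Since $C$ is a polytope, $\langle s,x-v\rangle\ge c\|x-v\|$ on $C$ for some $c>0$. So $v$ is a strict local minimizer. □

**Remark 3.1.** The only polygons with an exact affine kernel are triangles and parallelograms. For unit flows in acyclic networks, series composition gives a product and parallel composition gives a join. So part (ii) covers all two-terminal series-parallel networks in link variables. In contrast, (6) is the flow polytope of the Braess network with the first and last links of its three-link route doubled. One of its facets is not a retract, so it carries no exact affine kernel.

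Any polytope is an affine image of a simplex, where (4) is available. In the worst case, no lifting to a polyhedron with an exact affine kernel is much smaller than this one.

**Corollary 3.1.** Suppose that a polytope $C$ can be mapped affinely onto a polygon with $m\ge3$ vertices. If a polyhedron $\widehat C$ carries an exact affine kernel and can be mapped affinely onto $C$, then $\dim\widehat C\ge m/2$. In particular, for each $n\ge2$, there is an $n$-dimensional polytope with $2n$ facets for which the least such dimension lies between $2^{n-1}$ and $2^n-1$.

**Proof.** An affine map with bounded image is constant along the unbounded factors in Theorem 3.1. So the polygon is an image of a treeplex of dimension $d\le\dim\widehat C$.

Under an affine map to the plane, products become Minkowski sums, and joins become convex hulls of unions. The number of vertices is subadditive under both operations. By induction, it is at most $\max\{1,2d\}$.

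The Goldfarb cubes are combinatorial $n$-cubes that have a planar projection with $2^n$ vertices (Ref. 19). They give the last assertion, the upper bound coming from the simplex on their vertices. □

We turn to cones that need not be polyhedral. A kernel on $K$ is *nondecreasing in $x$* if $\Psi_x\in K^*$ on $K\times\Re^n$. On the orthant, this is the property in Ref. 3, Lemma 2.3(iv).

**Theorem 3.2.** For a proper cone $K$, the following are equivalent:

(i) $K$ is simplicial;

(ii) $K$ carries an exact affine kernel;

(iii) $K$ carries an exact kernel that is convex and nondecreasing in $x$.

**Proof.** By Remark 2.1, (i) implies (ii). A nonnegative affine function on $K$ is nondecreasing, so (ii) implies (iii).

Assume (iii). Put $h=\Psi(0,\cdot)$ and

$$Z_x:=\{y\mid\Psi(tx,y)\text{ is bounded for }t\ge0\}.$$

By convexity and monotonicity, $y\in Z_x$ if and only if $\Psi(tx,y)=h(y)$ for all $t\ge0$. We check the conditions of Lemma 2.5.

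If $s\in K^*$ and $\langle x,s\rangle=0$, then (S1) gives $\Psi(tx,y+s)\le\Psi(tx,y)$. This is the first condition.

Convexity gives $Z_x\cap Z_{x'}\subset Z_{x+x'}$. If $x+x'\in\operatorname{int}K$, every point of $K$ lies below a multiple of $x+x'$ in the order of $K$. Monotonicity then gives the second condition.

The third condition holds because $h(y)=0<\Psi(x,y)$ for $y\in\operatorname{int}K^*$ and $x\ne0$.

For the fourth, apply Lemma 2.6 with $Q$ a point. We obtain a closed ball $B$ on which $-\nabla h\in\operatorname{int}K$. Fix $x\in K$, and let

$$T:=\sup\{t\ge0\mid\Psi(tx,\cdot)=h\ \text{ on }B\}.$$

Suppose that $T<\infty$. Then $\Psi(Tx,\cdot)=h$ on $B$, and hence $\Psi_y(Tx,\cdot)=\nabla h$ on $B$. By compactness, there is an $\eta>0$ such that

$$-\Psi_y(tx,y)\in\operatorname{int}K\qquad\text{for }t\in[T,T+\eta],\ y\in B .$$

Since $\Psi_x\in K^*$, condition (S2) forces $\Psi_x=0$ at these points. Thus $\Psi((T+\eta)x,\cdot)=h$ on $B$, contrary to the definition of $T$. Hence $B\subset Z$, and Lemma 2.5 applies. □

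**Remark 3.2.** Neither property in (iii) can be dropped. On every proper cone, the kernel of the regularized gap function (Ref. 1) is exact and nondecreasing, but concave in $x$. The kernel

$$\Psi(x,y)=\langle x,y\rangle_+^2+\operatorname{dist}(y,K^*)^2$$

is convex in $x$, and it too is exact on every proper cone. Indeed, $\Psi_y\in\Re_+x-K$ gives (S1). The identities $\Psi_x=2\langle x,y\rangle_+\,y$ and $\langle y,\Psi_y\rangle=2\Psi$ give (S2) and (S3).

**Remark 3.3.** The direct semidefinite analogue of (3) is $\langle X,Y_+^2\rangle+\|(-Y)_+\|_F^2$. Its failure can be seen explicitly. Take

$$X=\begin{pmatrix}4&4\\4&4\end{pmatrix},\qquad Y=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\in N(X).$$

Then

$$\Psi_Y=\begin{pmatrix}8&2\\2&-2\end{pmatrix},\qquad\langle S,\Psi_Y\rangle=2>0,$$

so (S1) fails. By Theorem 3.2, no other choice of $G$ and $h$ gives an exact kernel.

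## 4. Concluding Remarks

The kernels of Solodov and Smith have exact affine analogues on products of treeplexes, orthants, and linear spaces. Up to affine isomorphism, they have none on any other polyhedron or proper cone. The construction in Lemma 3.1 establishes existence. It sums over all plans and uses very small parameters, and we make no claim about its numerical efficiency.

General convex sets remain unclassified, and they include further examples. On the Euclidean unit ball, $\Psi(x,y)=\|y\|(\langle x,y\rangle+\|y\|)$ is an exact affine kernel. Indeed, $\langle\Psi_x,\Psi_y\rangle=2\|y\|\Psi$, and $\langle x,\Psi_y\rangle=(\|y\|+\langle x,y\rangle)^2/\|y\|$ when $\|x\|=1$ and $y\ne0$.
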